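\documentclass[11pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,parskip}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{problem}[thm]{Problem}
\newtheorem{remark}[thm]{Remark}

\newcommand{\mR}{{\mathbb R}}
\newcommand{\mE}{{\mathbb E}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\xmu}{{\bar x_\mu}}

\begin{document}
\title{Steering a linear mean-field game\\ to a prescribed distribution: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Georgiou and Pavon showed that a terminal cost can lead a mean-field game to a prescribed terminal density. We give a short, self-contained proof in their setting: controllable linear agents, noise entering through the control channel, quadratic control cost and an invertible coupled Gramian. The two marginal densities need only have finite means. A pathwise identity takes the place of the coupled nonlinear PDEs, and the required Schr\"odinger potential is constructed directly. The same identity shows that the equilibrium is unique.
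\end{abstract}

\textbf{Keywords:} Mean-field games, planning problem, linear stochastic systems, Schr\"odinger system.

\section{Introduction}
In a mean-field game (MFG) \cite{HMC,LL}, each agent responds optimally to a flow of probability distributions, and the flow is an equilibrium if the responses reproduce it. A planner who sets the terminal cost may ask which terminal distributions can be obtained in equilibrium. For linear agents coupled through their mean, under two Gramian conditions, Chen, Georgiou and Pavon found a terminal cost that produces a given target density \cite[Theorem 3]{CGP}. Their proof has four steps. A Schr\"odinger bridge between the centered marginals is taken from earlier work such as \cite{CGP2}. Its mean is argued, informally, to vanish at all times. A translate of the bridge is substituted into a coupled pair of Hamilton--Jacobi and Fokker--Planck equations. Finally, optimality is verified by It\^o's formula.

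The question is an instance of Lions' planning problem, for which see \cite{Por}. Ren, Tan, Touzi and Yang \cite{RTTY} treat that problem probabilistically, with incentives that may depend on the whole path. Schr\"odinger bridges have been used to design rank-based rewards \cite{BZ} and, recently, for kinetic planning \cite{BDH}. The solvability of the Schr\"odinger system, on which the bridge rests, goes back to Fortet \cite{For}, Beurling \cite{Beu} and Jamison \cite{Jam74}. Ghosal, Nutz and Bernton \cite{GNB} obtain it for arbitrary marginals from the finite case and a stability theorem, which they prove by differentiation of measures.

Our aim is a simpler proof of the theorem of \cite{CGP} that assumes no bridge theory. We keep the terminal cost and the mean trajectory found there, but work with sample paths. One integration by parts removes the mean field from the agent's problem. One exponential local martingale then gives the optimal control and its law together, so neither of the coupled PDEs is needed. The Schr\"odinger system is solved by a finite-dimensional maximization and a weak limit, and the vanishing of the mean is a Gaussian regression. The only outside tools are textbook stochastic calculus and Prokhorov's theorem. Several of these ingredients are classical, and we credit them where they occur.

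The problem is stated in Section \ref{sec:formulation}, and Section \ref{sec:approach} contains the whole proof. The later sections are complements. Section \ref{sec:unique} proves uniqueness of the equilibrium, a point left open in \cite[Remark 4]{CGP}. Section \ref{sec:Q} adds a quadratic state cost, and Section \ref{sec:finite} treats finite energy and finite populations. An example and a conclusion follow in Sections \ref{sec:example} and \ref{sec:conclusion}.

\section{Problem formulation}\label{sec:formulation}
The model of \cite{CGP} has $N$ agents,
\begin{equation}\label{eq:agents}
dx_i=Ax_i\,dt+\frac{1}{N-1}\sum_{j\neq i}\bar Ax_j\,dt+B(u_i\,dt+dw_i),\qquad 0\le t\le 1,
\end{equation}
with independent Brownian motions $w_i$ and independent initial states of density $\rho_0$ on $\mR^n$. The matrices $A,\bar A,B$ depend continuously on $t$. Write $\Phi$ and $\bar\Phi$ for the transition matrices of $A$ and $A+\bar A$. As in \cite{CGP}, we assume throughout that the Gramians
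\begin{equation}\label{eq:gramians}
M(t,s)=\int_s^t\Phi(t,\tau)BB'\Phi(t,\tau)'d\tau\quad(s<t),\qquad
\bar M_{10}=\int_0^1\bar\Phi(1,\tau)BB'\Phi(1,\tau)'d\tau
\end{equation}
are invertible, and that $\rho_0$ and the target density $\rho_1$ have finite means $\bar x_{\rho_0}$ and $\bar x_{\rho_1}$.

Also as in \cite{CGP}, the limit $N\to\infty$ is described by a representative agent. This agent faces a fixed flow $(\mu(t))_{0\le t\le1}$ of distributions with continuous mean $\xmu(t)$, and obeys
\begin{equation}\label{eq:x}
dx=Ax\,dt+\bar A\xmu\,dt+B(u\,dt+dw),\qquad x(0)\sim\rho_0 .
\end{equation}
A \emph{control} is a progressively measurable process $u$ with $\int_0^1\|u\|^2dt<\infty$ a.s., on any filtered probability space that carries $x(0)$ and the Brownian motion $w$. Closed-loop equations are thus understood in the weak sense. For a terminal cost $g$ with values in $(-\infty,\infty]$, the cost used in \cite[Section III]{CGP} is
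\begin{equation}\label{eq:ordinary}
\mE\Big\{\int_0^1\tfrac12\|u\|^2dt+g(x(1),\mu(1))\Big\}.
\end{equation}
We use it in a form that remains meaningful for targets that require infinite expected energy. Put
\[
C_t(u)=\int_0^t\tfrac12\|u\|^2ds+\int_0^t u\cdot dw,\qquad
J_\mu(u)=\mE\{C_1(u)+g(x(1),\mu(1))\mid x(0)\},
\]
and regard $J_\mu(u)$ as a function of the initial state. A control $u$ is a \emph{best response} to $\mu$ if, $\rho_0$-a.e., $J_\mu(u)$ is finite and $J_\mu(u)\le J_\mu(\tilde u)$, for each control $\tilde u$ whose cost is defined. The flow $\mu$ is a (Nash) \emph{equilibrium} if, under some best response, $x(t)\sim\mu(t)$ for all $t$.

When $\mE\int_0^1\|u\|^2dt<\infty$, the It\^o integral has conditional mean zero, and \eqref{eq:ordinary} is the $\rho_0$-average of $J_\mu(u)$. Hence a best response with finite expected energy and finite cost \eqref{eq:ordinary} minimizes \eqref{eq:ordinary} among controls of finite expected energy, and any other minimizer is then also a best response. Section \ref{sec:finite} gives conditions on the marginals that ensure this finiteness.

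\begin{problem}\label{pro:main}
Find a terminal cost $g$ for which the game has an equilibrium with $\mu(1)=\rho_1$.
\end{problem}

\section{Pathwise approach and solution}\label{sec:approach}
Following \cite{CGP}, let $\hat\rho_0,\hat\rho_1$ be the translates of $\rho_0,\rho_1$ with mean zero, and set
\begin{equation}\label{eq:my}
m(t)=\Phi(1,t)'\bar M_{10}^{-1}\big(\bar x_{\rho_1}-\bar\Phi(1,0)\bar x_{\rho_0}\big),\qquad
\dot y=(A+\bar A)y+BB'm,\quad y(0)=\bar x_{\rho_0}.
\end{equation}
Then $\dot m=-A'm$, and variation of constants gives $y(1)=\bar x_{\rho_1}$. We consider the terminal cost
\begin{equation}\label{eq:g}
g(x,\mu)=-\log\psi(x-\xmu)-m(1)\cdot x,
\end{equation}
where the Borel function $\psi:\mR^n\to[0,\infty)$ is still to be chosen.

\subsection{Removing the mean field}
Given a flow $\mu$, define $y_\mu$ by
\begin{equation}\label{eq:ymu}
\dot y_\mu=Ay_\mu+\bar A\xmu+BB'm,\qquad y_\mu(0)=\bar x_{\rho_0}.
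\end{equation}
In the variables $z=x-y_\mu$ and $v=u-B'm$, equation \eqref{eq:x} becomes
\begin{equation}\label{eq:z}
dz=Az\,dt+B(v\,dt+dw),\qquad z(0)\sim\hat\rho_0 .
\end{equation}
Since $\dot m=-A'm$, we have $d(m\cdot z)=B'm\cdot(v\,dt+dw)$. Expanding $C_1(v+B'm)$ therefore gives
\[
C_1(u)=C_1(v)+m(1)\cdot z(1)-m(0)\cdot z(0)+\int_0^1\tfrac12\|B'm\|^2dt .
\]
The term $m(1)\cdot z(1)$ cancels against the linear part of \eqref{eq:g}. Thus, almost surely,
\begin{equation}\label{eq:key}
C_1(u)+g(x(1),\mu(1))=C_1(v)-\log\psi(z(1)-\delta)+\kappa(z(0)),\qquad \delta=\xmu(1)-y_\mu(1),
\end{equation}
where the affine function $\kappa$ does not depend on the control. The flow now affects the agent's choice only through the vector $\delta$. If $\xmu=y$, then $y_\mu=y$ and $\delta=0$.

\subsection{The best response}
Let $P$ be the law of \eqref{eq:z} with $v=0$. Its transition density from time $t<1$ to time $1$ is the density $q(t,x,\cdot)$ of $\cN[\Phi(1,t)x,M(1,t)]$. Put
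\[
\varphi(t,x)=\int q(t,x,\xi)\psi(\xi)\,d\xi\quad(t<1),\qquad \varphi(1,\cdot)=\psi,\qquad
D_t=\frac{\varphi(t,z(t))}{\varphi(0,z(0))}.
\]
Call $\psi$ \emph{admissible} if $0<\varphi(0,x)<\infty$ for $\hat\rho_0$-a.e.\ $x$. In that case $P^\psi=D_1P$ is a probability measure on paths, under which $(z(0),z(1))$ has density
\begin{equation}\label{eq:joint}
\hat\rho_0(x)\,q(0,x,\xi)\,\psi(\xi)/\varphi(0,x).
\end{equation}
The next statement is a form of the logarithmic transformation of stochastic control; compare \cite{Jam75,Fle,Dai,BD}.

\begin{prop}\label{prop:response}
Let $\psi$ be admissible. Then $\varphi$ is positive and $C^{1,2}$ on $(0,1)\times\mR^n$, and every control $v$ in \eqref{eq:z} satisfies
\begin{equation}\label{eq:bound}
\mE\{C_1(v)-\log\psi(z(1))\mid z(0)\}\ge-\log\varphi(0,z(0)).
\end{equation}
Equality holds a.s.\ if and only if $v$ is the feedback $v^\star=B'\nabla\log\varphi(t,z(t))$. Such a control exists. Under it, $z$ has law $P^\psi$ and $C_t(v^\star)=\log D_t$ for $0\le t\le1$.
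\end{prop}

We use Girsanov's theorem in the following form \cite[Theorem III.3.11]{JS}. If $b$ is a Brownian motion and $L\ge0$ is a continuous martingale with $L_0=1$, then $b-\int L^{-1}d\langle b,L\rangle$ is a Brownian motion under the measure with density $L_1$. It implies that for every control $v$ and every Borel functional $F\ge0$,
\begin{equation}\label{eq:girsanov}
\mE\{F(z)e^{-C_1(v)}\}\le\mE_P\{F\}.
\end{equation}
Indeed, switch $v$ off when $\int_0^t\|v\|^2ds$ reaches $k$. For the new control, $e^{-C_t}$ is a martingale by Novikov's criterion, and \eqref{eq:girsanov} holds with equality. Restrict the left side to the event $\int_0^1\|v\|^2dt<k$, on which the two controls agree, and let $k\to\infty$.

\begin{IEEEproof}[Proof of Proposition \ref{prop:response}]
Fix $x_0$ with $0<\varphi(0,x_0)<\infty$. For $0<t<1$, the matrix $M(1,0)-M(1,t)=\Phi(1,t)M(t,0)\Phi(1,t)'$ is positive definite. Hence $q$, $\partial_tq$, $\nabla_xq$ and $\nabla_x^2q$ are bounded by a multiple of $q(0,x_0,\xi)$, locally uniformly in $(t,x)\in(0,1)\times\mR^n$. So $\varphi$ is positive and $C^{1,2}$ there.

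For $v=0$, $D$ is a martingale in the filtration of $z(0)$ and $w$, and is therefore a.s.\ continuous on the closed interval $[0,1]$. By \eqref{eq:girsanov}, this continuity holds under every control. Set
\[
R_t=D_te^{-C_t(v)} .
\]
Like $q$, the function $\varphi$ solves the linear backward equation of $P$. It\^o's formula thus gives $dD=D\,v^\star\cdot(v\,dt+dw)$, and then
\begin{equation}\label{eq:R}
dR=R\,(v^\star-v)\cdot dw,\qquad 0<t<1.
\end{equation}

The difference between the two sides of \eqref{eq:bound} is $\mE\{-\log R_1\mid z(0)\}$. Taking $F=f(z(0))D_1$ in \eqref{eq:girsanov}, with $f\ge0$ arbitrary, gives $\mE\{R_1\mid z(0)\}\le1$. Since $-\log r\ge1-r$, with equality only at $r=1$, we obtain \eqref{eq:bound}, with equality exactly when $R_1=1$ a.s.

If $v=v^\star$, then $R\equiv1$ by \eqref{eq:R} and continuity. Conversely, suppose $R_1=1$. We have $\mE R_t\le1$, by \eqref{eq:girsanov} for the control switched off at time $t$. We also have $R_t\ge\mE\{R_1\mid\mathcal F_t\}=1$, by \eqref{eq:R} and Fatou's lemma. So $R\equiv1$, and \eqref{eq:R} forces $v=v^\star$. Moreover, \eqref{eq:girsanov} applied to $FD_1$ now reads $\mE F(z)\le\mE_{P^\psi}F$ for all $F\ge0$. Both laws are probability measures, so $z\sim P^\psi$.

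To realize $v^\star$, take the uncontrolled process, driven by a Brownian motion $b$, and apply Girsanov's theorem with $L=D$. Under the new measure, $w=b-\int v^\star dt$ is a Brownian motion and $z$ solves \eqref{eq:z} with $v=v^\star$. Also $D$ is then a.s.\ positive on $[0,1]$, so $\int_0^1\|v^\star\|^2dt=\int_0^1D^{-2}d\langle D\rangle<\infty$.
\end{IEEEproof}

\subsection{The choice of $\psi$}
Call an admissible $\psi$ a \emph{potential} if the second marginal of \eqref{eq:joint} is $\hat\rho_1$. This condition is the Schr\"odinger system. We solve it by starting from finitely supported marginals, as in \cite{GNB}. The finite case is Sinkhorn's theorem \cite{Sin}, which we prove variationally in the manner of \cite{MO}. For the limit we use product measures, the viewpoint of \cite{Beu,Jam74}, and this makes a stability theorem unnecessary.

\begin{prop}\label{prop:potential}
A potential exists.
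\end{prop}

\begin{IEEEproof}
Write $q(x,\xi)=q(0,x,\xi)$, a positive continuous function. We first find a coupling $\pi$ of $\hat\rho_0$ and $\hat\rho_1$ such that $\pi/q$ is a product measure.

Consider marginals with finitely many atoms $x_i$ and $\xi_j$, of masses $a_i>0$ and $b_j>0$, and let $q_{ij}=q(x_i,\xi_j)$. The function
\[
\beta\mapsto\prod_j\beta_j^{\,b_j}\Big/\prod_i\Big(\sum_jq_{ij}\beta_j\Big)^{a_i}
\]
is homogeneous of degree zero. It is continuous on the unit simplex, where it vanishes exactly when some $\beta_j=0$. It therefore attains a maximum on the open positive orthant. At a maximizer, put $\alpha_i=a_i/\sum_jq_{ij}\beta_j$. The vanishing of the logarithmic derivatives says that $b_j/\beta_j=\sum_i\alpha_iq_{ij}$. So $\pi_{ij}=\alpha_iq_{ij}\beta_j$ is a coupling of the required form.

Now approximate $\hat\rho_0$ and $\hat\rho_1$ weakly by finitely supported distributions, and let $\pi_k$ be the couplings just found. They are tight because their marginals are, so a subsequence converges weakly to a coupling $\pi$ of $\hat\rho_0$ and $\hat\rho_1$. Every product measure $\sigma$, and in particular $\pi_k/q$, satisfies
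\[
\sigma(f\otimes h)\,\sigma(f_0\otimes h_0)=\sigma(f\otimes h_0)\,\sigma(f_0\otimes h)
\]
for continuous compactly supported $f,h,f_0,h_0$. Since $(f\otimes h)/q$ is bounded and continuous, the identity passes to $\sigma=\pi/q$. Fixing $f_0,h_0\ge0$ with $\sigma(f_0\otimes h_0)=1$ shows that $\pi/q=\alpha\otimes\beta$ for nonzero Radon measures $\alpha$ and $\beta$.

The second marginal of $\pi$ is $\big(\int q(x,\xi)\,\alpha(dx)\big)\beta(d\xi)=\hat\rho_1(\xi)d\xi$. The integral is positive, so $\beta$ has a Lebesgue density $\psi$. The first marginal is then $\varphi(0,x)\alpha(dx)=\hat\rho_0(x)dx$. Thus $\psi$ is admissible and $\pi$ has density \eqref{eq:joint}.
\end{IEEEproof}

\subsection{The equilibrium}
Let $\psi$ be any potential. Under $P$, the process $z(t)-\Phi(t,0)z(0)$ is centered Gaussian and independent of $z(0)$. Regressing it on its value at time $1$ gives
\begin{equation}\label{eq:regression}
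z(t)=K_0(t)z(0)+K_1(t)z(1)+\eta(t),
\end{equation}
where $K_0,K_1$ are continuous deterministic matrices and $\eta(t)$ is centered Gaussian and independent of $(z(0),z(1))$. The density $D_1$ depends only on $(z(0),z(1))$, so $\eta(t)$ has the same law under $P^\psi$. Both end points are centered under $P^\psi$, and hence
\begin{equation}\label{eq:zeromean}
\mE_{P^\psi}\,z(t)=0,\qquad 0\le t\le1 .
\end{equation}

Let $\mu^\star(t)$ be the law of $y(t)+z(t)$ under $P^\psi$. Then $\mu^\star(1)=\rho_1$. By \eqref{eq:zeromean} the mean of $\mu^\star$ is $y$, so \eqref{eq:key} holds with $y_\mu=y$ and $\delta=0$. By Proposition \ref{prop:response}, the only best response to $\mu^\star$ is $u=v^\star+B'm$, and under it $x(t)=y(t)+z(t)$ has law $\mu^\star(t)$. This solves Problem \ref{pro:main} and proves the following theorem.

\begin{thm}\label{thm:main}
Let the Gramians \eqref{eq:gramians} be invertible, and let $\rho_0,\rho_1$ be probability densities with finite means. Then a potential exists. For every potential $\psi$, the game with terminal cost \eqref{eq:g} has an equilibrium $\mu^\star$ with $\mu^\star(1)=\rho_1$. The unique best response to $\mu^\star$ is the state feedback
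\[
u^\star(t,x)=B'\nabla\log\varphi(t,x-y(t))+B'm(t).
\]
\end{thm}

\begin{remark}
This is \cite[Theorem 3]{CGP}. The function $\hat\lambda$ of that paper is $\log\varphi$, its terminal cost (19) is \eqref{eq:g} up to an additive constant, and its equilibrium strategy is $u^\star$.
\end{remark}

\section{Uniqueness of the equilibrium}\label{sec:unique}
Identity \eqref{eq:key} holds for every flow, so it also describes any other equilibrium $\mu$. Let $u$ be a best response that reproduces $\mu$, and write $\psi_\delta=\psi(\cdot-\delta)$.

We first check that $\psi_\delta$ is admissible. Each truncation $\min(\psi_\delta,k)$ is admissible. Comparing $u$ with the control that Proposition \ref{prop:response} provides for the truncation, we get from \eqref{eq:key}
\[
J_\mu(u)\le\kappa(z(0))-\log\int q(0,z(0),\xi)\min(\psi_\delta(\xi),k)\,d\xi .
\]
The left side is finite, so the integrals have a finite positive limit as $k\to\infty$, as required.

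Proposition \ref{prop:response} now gives $z\sim P^{\psi_\delta}$. Consider $\xi=z(1)-\delta=x(1)-\xmu(1)$, which has mean zero because $u$ reproduces $\mu$. Given $z(0)=x$, its density is proportional to
\[
q(0,x,\xi+\delta)\psi(\xi)\ \propto\ e^{-\theta\cdot\xi}\,q(0,x,\xi)\psi(\xi),\qquad \theta=M(1,0)^{-1}\delta .
\]
This is the conditional law of $z(1)$ under $P^\psi$, reweighted by $e^{-\theta\cdot\xi}$. If $\delta\ne0$, the reweighting strictly lowers the conditional mean of $\theta\cdot\xi$. Indeed, if $s$ is that mean before reweighting, then $(\theta\cdot\xi-s)(e^{-\theta\cdot\xi}-e^{-s})<0$ for a.e.\ $\xi$. Averaging over $x$ and using \eqref{eq:zeromean} gives $\mE\{\theta\cdot\xi\}<0$, a contradiction.

Hence $\delta=0$ and $z\sim P^\psi$. By \eqref{eq:zeromean}, $\xmu=y_\mu$. Then \eqref{eq:ymu} is the equation for $y$ in \eqref{eq:my}, so $y_\mu=y$ and $\mu=\mu^\star$. We record the conclusion.

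\begin{thm}\label{thm:unique}
Under the assumptions of Theorem \ref{thm:main}, $\mu^\star$ is the only equilibrium, in the sense of Section \ref{sec:formulation}, of the game with terminal cost \eqref{eq:g}.
\end{thm}

\section{Quadratic state cost}\label{sec:Q}
The model in \cite{CGP} allows the further cost $\frac12\int_0^1\|x-\xmu\|_Q^2\,dt$, although the proof there takes $Q=0$. Let $Q(t)$ be continuous, symmetric and positive semidefinite. The Riccati equation
\[
-\dot S=A'S+SA-SBB'S+Q,\qquad S(1)=0,
\]
has a symmetric solution on $[0,1]$ \cite{Kal}. Put $A_S=A-BB'S$. State feedback does not change reachability, so the pair $(A_S,B)$ has invertible Gramians $M(t,s)$. Take $\psi$ and $\varphi$ from Section \ref{sec:approach} for this pair, and keep $m$ and $y$ as in \eqref{eq:my}.

Replace \eqref{eq:ymu} by
\begin{align*}
\dot y_\mu&=Ay_\mu+\bar A\xmu+BB'p, & y_\mu(0)&=\bar x_{\rho_0},\\
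\dot p&=-A'p+Q(y_\mu-\xmu), & p(1)&=m(1).
\end{align*}
This system has exactly one solution, because the substitution $p=r-Sy_\mu$ turns its second line into $\dot r=-A_S'r+(S\bar A-Q)\xmu$ with $r(1)=m(1)$. The variables $z=x-y_\mu$ and $v=u-B'p+B'Sz$ satisfy \eqref{eq:z} with $A_S$ in place of $A$. It\^o's formula for $p\cdot z-\frac12z'Sz$ gives
\[
C_1(u)+\tfrac12\int_0^1\|x-\xmu\|_Q^2\,dt=C_1(v)+m(1)\cdot z(1)-p(0)\cdot z(0)+\tfrac12z(0)'S(0)z(0)+c,
\]
where the constant $c$ does not depend on the control. So the total cost again equals the right side of \eqref{eq:key}, now with a quadratic $\kappa$.

Only two other properties of $y_\mu$ were used above, and both persist. If $\xmu=y$, then $(y_\mu,p)=(y,m)$. If $\xmu=y_\mu$, then $p=m$ and hence $y_\mu=y$. The arguments of Sections \ref{sec:approach} and \ref{sec:unique} therefore give the following.

\begin{thm}
Under the assumptions of Theorem \ref{thm:main}, add the state cost with a continuous $Q\ge0$, and use in \eqref{eq:g} a potential for $(A_S,B)$. The game has exactly one equilibrium, and its terminal density is $\rho_1$. The best response to it is $B'\nabla\log\varphi(t,x-y)-B'S(x-y)+B'm$.
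\end{thm}

\section{Finite energy and finite populations}\label{sec:finite}
In this section $Q=0$ and the assumptions of Theorem \ref{thm:main} are in force.

\subsection{Finite energy}
\begin{prop}
Suppose that $\rho_0,\rho_1$ have finite second moments and that $\int\rho_1\log^+\rho_1<\infty$. Then $u^\star$ has finite expected energy and finite cost \eqref{eq:ordinary}. For $\mu=\mu^\star$, it is the unique minimizer of \eqref{eq:ordinary} among controls of finite expected energy.
\end{prop}

\begin{IEEEproof}
We have $\psi\hat\varphi=\hat\rho_1$ a.e., where $\hat\varphi(\xi)=\int q(0,x,\xi)\hat\rho_0(x)\varphi(0,x)^{-1}dx$. Both $\hat\varphi$ and $\varphi(0,\cdot)$ are integrals of a Gaussian kernel against a nonzero measure. Restricting that measure to a bounded set bounds each of them below by $\exp(-c(1+\|\cdot\|^2))$ for some $c$. So $\log\psi(z(1))$ and $-\log\varphi(0,z(0))$ have $P^\psi$-integrable positive parts. Their sum $\log D_1$ has a $P^\psi$-integrable negative part, because $D_1\log D_1\ge-1/e$. Hence both are integrable, and so is $g(x(1),\rho_1)$.

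Let $\tau$ be the first time that $\int_0^t\|v^\star\|^2ds$ reaches $k$, with $\tau=1$ if it never does. Since $C_\tau(v^\star)=\log D_\tau$ and $D$ is a $P$-martingale, Jensen's inequality gives
\[
\mE_{P^\psi}\int_0^\tau\tfrac12\|v^\star\|^2dt=\mE_P\{D_\tau\log D_\tau\}\le\mE_P\{D_1\log D_1\}<\infty .
\]
Let $k\to\infty$ and recall that $u^\star=v^\star+B'm$. The last assertion follows by averaging, as in Section \ref{sec:formulation}.
\end{IEEEproof}

\subsection{Finite populations}
Let $(z_i,v_i,w_i)$ be independent copies of the optimal solution of \eqref{eq:z}. In \eqref{eq:agents}, take $x_i(0)=\bar x_{\rho_0}+z_i(0)$ and $u_i=v_i+B'm$. Thus each agent evaluates $u^\star$ along its own mean-field trajectory $y+z_i$. The errors $e_i=x_i-y-z_i$ satisfy
\[
\dot e_i=Ae_i+\frac{1}{N-1}\sum_{j\ne i}\bar A(e_j+z_j),\qquad e_i(0)=0 .
\]
By symmetry and Gronwall's inequality, with $c$ independent of $N$,
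\[
\mE\|e_i(1)\|\le c\int_0^1\mE\Big\|\frac1{N-1}\sum_{j\ne i}z_j(t)\Big\|\,dt .
\]
The integrand is uniformly bounded by \eqref{eq:regression}, and it tends to zero by \eqref{eq:zeromean} and the law of large numbers in $L^1$. The vectors $y(1)+z_i(1)$ are independent with density $\rho_1$. Testing against bounded Lipschitz functions shows that the empirical distribution of the $x_i(1)$ converges weakly to $\rho_1$, in probability.

\section{Example}\label{sec:example}
The flow $\mu^\star$ remains an equilibrium if \eqref{eq:g} is replaced by the frozen cost $g(x,\rho_1)$, which does not depend on $\mu$. It is asked in \cite[Remark 4]{CGP} whether uniqueness needs the dependence on $\mu$. In general it does.

Take scalar agents with $A=Q=0$ and $\bar A=B=1$, so that $M(1,0)=1$ and $\bar M_{10}=a:=e-1>1$. Let $\psi(\xi)=\exp(\xi^2/(2a))$ and $k=a/(a-1)$. By \eqref{eq:joint}, given $z(0)=x$ we have $z(1)\sim\cN[kx,k]$. So, for every $s\in\mR$, $\psi$ is a potential for
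\[
\rho_0=\cN[0,1],\qquad \rho_1=\cN[s,k^2+k].
\]
Here $m\equiv s/a$, and the frozen cost is
\[
g(x,\rho_1)=-\frac{(x-s)^2}{2a}-\frac{sx}{a}=-\frac{x^2}{2a}-\frac{s^2}{2a}.
\]
Up to a constant, it is the same for all $s$. The game with terminal cost $-x^2/(2a)$ therefore has an equilibrium with terminal mean $s$ for every $s$. With the cost \eqref{eq:g}, by contrast, Theorem \ref{thm:unique} leaves only the intended one.

\section{Conclusion}\label{sec:conclusion}
The steering theorem of \cite{CGP} follows from the pathwise identity \eqref{eq:key} and a reweighting of the uncontrolled process by a function of its end points. The same identity gives uniqueness of the equilibrium and accommodates a quadratic state cost. We have not considered $\varepsilon$-Nash estimates for finite $N$, nor the zero-noise, stationary and cooperative problems that \cite{CGP} also studies.

\end{document}
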